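\documentclass[a4paper,12pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage[comma]{natbib}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S.\arabic{lemma}}

\newcommand{\PP}{\mathsf P}
\newcommand{\R}{\mathbb R}
\newcommand{\I}[1]{\mathbb{I}\left[{#1}\right]}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\Simplex}[1]{\mathsf{S}\left(#1\right)}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\cm}{\check\mu}
\newcommand{\bmu}{\bar\mu}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\TV}{TV}
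\DeclareMathOperator{\KL}{KL}

\title{Degeneracy of simplicial depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The rate of convergence of the sample simplicial depth (SD) at $x\in\R^d$ depends on whether the underlying U-statistic degenerates. Nagy, Wendler and Jentsch state that for a planar density this happens only at centers of symmetry and points of zero depth, and they ask about $d>2$. We show that their list misses an infinite family, and we give the complete one. In the plane, $x$ is degenerate if and only if it is a center of angular symmetry, or an odd number $k$ of lines through $x$ cut the plane into sectors with probabilities $1/k,0,\dots,1/k,0$. We find the limit law for each $k$.

In every dimension $d\geq2$, we construct degenerate points of positive depth that are not centers of symmetry, and we prove that the rate at a point of positive depth is always $\sqrt n$ or $n$. The interior of the support contains at most one degenerate point. That point must be a center of symmetry if the distribution has a center or an axis of symmetry, or if its angular asymmetry at the point is below $2/(d+3)$ in total variation or in relative entropy.
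\end{abstract}

\maketitle

\section{Introduction: Simplicial depth and its degeneracy}

Depth functions measure how central a point of $\R^d$ is for a given distribution. Throughout this paper $d\geq2$, the distribution $P$ on $\R^d$ has a Lebesgue density, and $X_1,X_2,\dots$ are independent with law $P$. Writing $\Simplex{\cdot}$ for the convex hull, the \emph{simplicial depth} (SD) of \citet{Liu1990} and its sample version are
\begin{align*}
SD(x;P)&=\PP\left(x\in\Simplex{X_1,\dots,X_{d+1}}\right),\\
SD_n(x)&=\binom{n}{d+1}^{-1}\sum_{1\le i_1<\dots<i_{d+1}\le n}\I{x\in\Simplex{X_{i_1},\dots,X_{i_{d+1}}}}.
\end{align*}
The behavior of the U-statistic $SD_n(x)$ is governed by the functions
\[
h_1(y)=\PP\left(x\in\Simplex{y,X_1,\dots,X_d}\right),\qquad
h_2(y,z)=\PP\left(x\in\Simplex{y,z,X_1,\dots,X_{d-1}}\right),
\]
and by their variances $\zeta_1=\Var h_1(X_1)$ and $\zeta_2=\Var h_2(X_1,X_2)$. We call the point $x$ \emph{degenerate} if $\zeta_1=0$. Two regimes are classical \citep[Sections~5.5.1 and~5.5.2]{Serfling1980}.
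\begin{itemize}
\item If $\zeta_1>0$, then $\sqrt n\,(SD_n(x)-SD(x;P))$ converges in law to $N(0,(d+1)^2\zeta_1)$.
\item If $\zeta_1=0<\zeta_2$, then
\begin{equation}\label{eq:limit}
n\left(SD_n(x)-SD(x;P)\right)\xrightarrow[n\to\infty]{\mathcal D}\binom{d+1}{2}\sum_j\lambda_j\left(\chi^2_{1,j}-1\right).
\end{equation}
Here the $\chi^2_{1,j}$ are independent $\chi^2_1$ variables, and the $\lambda_j$ are the eigenvalues of the integral operator on $L^2(P)$ with kernel $h_2-SD(x;P)$.
\end{itemize}

Points of zero depth are trivially degenerate, and so are centers of angular symmetry \citep[Remark~B]{Liu1990}. For the latter, the planar limit law is known from \citet{Oja1989} and \citet{Killeen2021}; see also \citet{Malcherczyk2021}. \citet[Theorem~1(ii)]{NWJ2026} state that a planar density has no other degenerate points. They base an adaptive subsampling method on this, and leave the case $d>2$ as an open problem.

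That planar statement is not correct without a further assumption. Put mass $1/3$ on each of three small discs around the vertices of a triangle, and let $x$ be the centroid. Three observations surround $x$ exactly when they come from three different discs. So $h_1=2/9$ on the support of $P$, and $x$ is degenerate. Its depth is $2/9$, whereas a center of symmetry has depth $1/4$. The proof of \citet{NWJ2026} sets the derivative of $h_1$ to zero in every direction from $x$, but degeneracy constrains $h_1$ only on the support. Their argument does apply when the support is seen from $x$ in all directions. That case is close to the result of \citet{LiuSingh1992} that constant angular simplicial depth on the circle characterizes antipodal symmetry.

In Section~\ref{sec:plane}, we determine all degenerate points of an arbitrary planar density, with the limit laws of the new cases. In Section~\ref{sec:space}, we turn to general $d$. The open problem, as posed for all densities, has a negative answer in every dimension. On the other hand, at most one degenerate point lies in the interior of the support, and we prove that it is a center of symmetry under any one of several conditions. We fall short of a full classification for $d>2$: we do not decide whether this single point must be a center of symmetry for every density in every dimension. Section~\ref{sec:resampling} draws the consequences for resampling. All proofs are in the Supplementary Material at the end of the paper.

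Several ingredients come from discrete geometry. \citet{WW2001} proved that
\begin{equation}\label{eq:WW}
SD(x;P)\le2^{-d},\quad\mbox{with equality if and only if $P$ is halfspace symmetric around $x$;}
\end{equation}
see also the restatement in \citet[Theorem~6]{Hayakawa2021}. The value $2^{-d}$ under symmetry goes back to \citet{Wendel1962}. We use~\eqref{eq:WW}, and we borrow from \citet{Welzl2001} and \citet{WW2001} the idea of counting the simplices and facets crossed by a line. Our planar family has the combinatorial structure of the carousel tournaments \citep{Coregliano2015}. Our examples in $\R^d$ are built on the Gale duals of the cyclic polytopes of \citet{Gale1963}, called cocyclic configurations in \citet{Streltsova2025}.

\subsection*{Notations}
We write $\pos(\cdot)$ for the set of non-negative linear combinations, $B(x,r)$ for an open ball, and $\supp$ for the support. The total variation distance is $\TV(P,Q)=\sup_A|P(A)-Q(A)|$, and $\KL$ is the Kullback--Leibler divergence. The law of $(X_1-x)/\norm{X_1-x}$ on the unit sphere $\Sph$ is $\mu=\mu_x$, and $\cm(A)=\mu(-A)$ is its reflection.

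\section{Classifying degeneracy of SD in the plane}\label{sec:plane}

The distribution $P$ is \emph{angularly symmetric} around $x$ if $\mu_x=\cm_x$. It is \emph{halfspace symmetric} around $x$ if every hyperplane through $x$ halves its mass. For densities the two notions agree \citep[Theorems~1 and~2]{Rousseeuw2004}, and we then call $x$ a \emph{center of symmetry}.

Let $d=2$ and let $k\geq1$ be odd. We say that $P$ is \emph{$k$-alternating} around $x$ if some $k$ distinct lines through $x$ divide the plane into $2k$ sectors whose probabilities, in cyclic order, are
\[
1/k,\ 0,\ 1/k,\ 0,\ \dots,\ 1/k,\ 0.
\]
The angles of the sectors are arbitrary, and so is the distribution of mass inside them. Since $k$ is odd, each occupied sector lies opposite an empty one. For $k=1$ all the mass is in a halfplane bounded by a line through $x$. The three discs above are the case $k=3$.

\begin{theorem}[Degenerate points in the plane]\label{thm:plane}
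Let $P$ have a density on $\R^2$, and let $x\in\R^2$.
\begin{enumerate}[label=(\roman*)]
\item The point $x$ is degenerate if and only if it is a center of symmetry of $P$, or $P$ is $k$-alternating around $x$ for some odd $k\geq1$.
\item If $P$ is $k$-alternating around $x$, then $SD(x;P)=(1-k^{-2})/4$. For $k\geq3$,
\[
n\left(SD_n(x)-SD(x;P)\right)\xrightarrow[n\to\infty]{\mathcal D}
-\sum_{j=1,3,\dots,k-2}\frac{3\left(\chi^2_{2,j}-2\right)}{4k^2\sin^2\left(\pi j/(2k)\right)},
\]
where the $\chi^2_{2,j}$ are independent $\chi^2_2$ variables.
\end{enumerate}
\end{theorem}

The depth of a degenerate point is therefore one of the numbers $0,\frac29,\frac6{25},\frac{12}{49},\dots$ or their limit $\frac14$. The two cases in \citet{NWJ2026} are the two ends of this sequence. For $k=3$ the limit law is that of $(2-\chi^2_2)/3$.

When $k\geq3$, the closures of the occupied sectors meet only at $x$, so $\supp P\setminus\{x\}$ is disconnected. This gives a simple condition under which the earlier statement holds.

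\begin{corollary}[Connected supports]\label{cor:connected}
Let $d=2$ and let $\supp P\setminus\{x\}$ be connected. Then $x$ is degenerate if and only if $SD(x;P)=0$ or $x$ is a center of symmetry.
\end{corollary}

\section{Degeneracy of SD in arbitrary dimension}\label{sec:space}

\subsection{Possible rates and non-symmetric examples}

For an integer $k\geq d+1$ with $k-d$ odd, put
\[
v_j=(-1)^j\left(1,j,\dots,j^{d-1}\right)^\top,\qquad j=1,\dots,k.
\]

\begin{theorem}[Rates, and degeneracy without symmetry]\label{thm:examples}
Let $d\geq2$.
\begin{enumerate}[label=(\roman*)]
\item If $SD(x;P)>0$, then $\zeta_2>0$. The rate of convergence of $SD_n(x)$ is thus $\sqrt n$ or $n$.
\item For each $k$ as above there is $\varepsilon>0$ with the following property. If $P$ gives mass $1/k$ to each of the balls $B(v_j,\varepsilon)$, then every $x\in B(0,\varepsilon)$ is degenerate, and
\[
SD(x;P)=2^{-d}\prod_{i=0}^{d-1}\left(1+\frac{d-1-2i}{k}\right)\in\left(0,2^{-d}\right).
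\]
None of these points is a center of symmetry.
\end{enumerate}
\end{theorem}

The density in part~(ii) can be chosen smooth. As $k\to\infty$, the depth tends to the largest possible value $2^{-d}$.

\subsection{Uniqueness of the degenerate point inside the support}

The points in Theorem~\ref{thm:examples}(ii) lie outside the support. Call $x$ an \emph{inner point} of $P$ if $P((x+V)\cap B(x,r))>0$ for every non-empty open cone $V$ and every $r>0$. Interior points of $\supp P$ are inner. So are the Lebesgue density points of the set where the density of $P$ is positive. Hence $P$-almost every point is inner.

We say that $P$ has an \emph{axis of symmetry} if in some affine coordinates $X_1=(T,Z)\in\R\times\R^{d-1}$, the vectors $(T,Z)$ and $(T,-Z)$ have the same law. Examples are the skew-normal distributions and all mixtures of translates of an elliptical density along a line.

\begin{theorem}[At most one degenerate inner point]\label{thm:unique}
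Let $P$ have a density on $\R^d$, $d\geq2$.
\begin{enumerate}[label=(\roman*)]
\item At most one inner point of $P$ is degenerate. In particular, $\zeta_1>0$ for $P$-almost every $x$.
\item Suppose that $P$ has a center of symmetry or an axis of symmetry. Then an inner point is degenerate if and only if it is a center of symmetry.
\end{enumerate}
\end{theorem}

If $\supp P$ is convex, every point outside its interior has depth zero. For such $P$ with a center or an axis of symmetry, the characterization proposed by \citet{NWJ2026} therefore holds in every dimension and at every $x\in\R^d$.

\subsection{A gap around symmetry}

We now drop all assumptions on the support and on the shape of $P$. We measure the asymmetry of $P$ at $x$ by
\[
\tau=\TV(\mu_x,\cm_x)\qquad\mbox{and}\qquad\kappa=\KL(\mu_x\,\|\,\cm_x).
\]
Each of them vanishes exactly when $x$ is a center of symmetry.

\begin{theorem}[Gap theorem]\label{thm:gap}
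Let $P$ have a density on $\R^d$, $d\geq2$, and let $x\in\R^d$ satisfy
\[
\min\{\tau,\kappa\}<\frac{2}{d+3}.
\]
Then $x$ is degenerate if and only if it is a center of symmetry. Moreover, if $0<\tau<2/(d+3)$, then
\[
\zeta_1\geq\frac{\left(2-(d+3)\tau\right)^2}{(d+1)^2\,\tau}\left(2^{-d}-SD(x;P)\right)^2>0.
\]
\end{theorem}

The condition on $\tau$ covers a distribution symmetric around $x$ that is contaminated by an arbitrary density with weight below $2/(d+3)$. The condition on $\kappa$ covers diffuse asymmetry of the larger order $d^{-1/2}$. Indeed, if the densities of $P$ at $x+z$ and $x-z$ always agree up to a factor $e^{\epsilon}$, then $\kappa\le\epsilon^2/2$, so $\epsilon<2/\sqrt{d+3}$ suffices. By Theorem~\ref{thm:examples}(ii), the hypothesis cannot be replaced by closeness of $SD(x;P)$ to $2^{-d}$.

The proof rests on an exact formula for the deficit in~\eqref{eq:WW}. Let $\mu$ be an absolutely continuous probability measure on $\Sph$, and let $U_0,\dots,U_d$ be independent with law $\mu$. Put
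\[
\phi(w)=\int\sgn\langle w,u\rangle\dd\mu(u),\qquad
\mathcal C=\left\{0\in\Simplex{U_0,\dots,U_d}\right\}.
\]
For $\mu=\mu_x$ we have $\PP(\mathcal C)=SD(x;P)$. Let $W$ be the unit normal of the linear span of $U_1,\dots,U_{d-1}$ with $\langle W,U_d\rangle>0$, and let $\Phi=\phi(W)$.

\begin{proposition}[Deficit formula]\label{prop:deficit}
If $\sup_w|\phi(w)|<1$, then
\[
2^{-d}-\PP(\mathcal C)=\E\big[\I{\mathcal C}\Psi(\Phi)\big],\qquad\mbox{where}\quad
\Psi(s)=\frac{(1+s)^{-d}+(1-s)^{-d}}{2}-1.
\]
\end{proposition}

The formula belongs to the same circle of ideas as the $h$-function representation of \citet{WW2001}. Its use here is that it can be differentiated along a change of $\mu$ that multiplies $\phi$ by a constant.

Theorem~\ref{thm:gap} and the argument for Theorem~\ref{thm:unique} combine to a statement about all inner points at once, on an open set of densities.

\begin{corollary}[Stability of the characterization]\label{cor:stable}
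Let $P_0$ be a distribution with a density on $\R^d$ that is angularly symmetric around one of its inner points. There is $\varepsilon>0$ such that for every $P$ with a density and $\TV(P,P_0)<\varepsilon$, an inner point of $P$ is degenerate if and only if it is a center of symmetry of $P$.
\end{corollary}

For example, let $P$ have a positive density that is close enough in $L^1$ to a given Gaussian density, and suppose that $P$ has no center of symmetry. Then $SD_n(x)$ has a non-degenerate normal limit at rate $\sqrt n$ for every $x\in\R^d$.

\section{Consequences for resampling}\label{sec:resampling}

The rounded rate estimator of \citet{NWJ2026} uses their Theorem~1 only to know that the rate $n^\gamma$ has $\gamma\in\{1/2,1\}$. Theorem~\ref{thm:examples}(i) supplies this fact at every point of positive depth and in every dimension. Their subsampling method is therefore not affected by the new degenerate cases, and the rounding is justified also for $d>2$.

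The interpretation of the rate does change. The value $\gamma=1$ does not by itself show that $x$ is a center of symmetry. In the plane it does so under the condition of Corollary~\ref{cor:connected}. Otherwise the limit law can be any of those in Theorem~\ref{thm:plane}(ii), and $k$ is determined by the depth of $x$.

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}

\begin{center}\textbf{\large Supplementary Material}\end{center}

\section{Proofs of the theoretical results}

\subsection*{Reduction to the sphere}

Whether a simplex contains $x$ depends only on the directions from $x$ to its vertices. We may therefore regard $h_1$ and $h_2$ as functions on $\Sph$ and $\Sph\times\Sph$. Let $U_0,U_1,\dots$ be independent with law $\mu=\mu_x$. This law is absolutely continuous. So for fixed $y\in\Sph$, almost surely any $d$ of the vectors $y,U_0,U_1,\dots$ are linearly independent. Writing $h=h^x$ for $h_1$, we get
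\begin{equation}\label{eq:h}
h(y)=\PP\left(-y\in\pos(U_1,\dots,U_d)\right),\qquad\int h\dd\mu=SD(x;P).
\end{equation}
Almost surely $-y$ is not on the boundary of the cone in~\eqref{eq:h}. Hence $h$ is continuous, by dominated convergence, and
\begin{equation}\label{eq:criterion}
\mbox{$x$ is degenerate if and only if $h=SD(x;P)$ everywhere on $\supp\mu$.}
\end{equation}
Almost surely, exactly one of the $2^d$ cones $\pos(\pm U_1,\dots,\pm U_d)$ contains $-y$. If $\mu=\cm$, these cones have the same law. Thus $h\equiv2^{-d}$ at a center of symmetry, and such a point is degenerate.

\subsection*{Proof of Theorem~\ref{thm:plane}}

\emph{Step 1: Differential identities.} Identify directions with angles. Let $f$ be the $2\pi$-periodic density of $\mu$, and put $\check f(t)=f(t+\pi)$. We regard $\mu$ and $\cm$ as the measures on $\R$ with densities $f$ and $\check f$. Define
\[
p(t)=\mu((t,t+\pi)),\qquad b(t)=2p(t)-1,
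\]
so that $b(t+\pi)=-b(t)$.

Three directions in general position fail to surround the origin if and only if one of them has the other two in the open semicircle that follows it counterclockwise. That direction is then unique. Distinguishing whether it is the fixed direction $t$ or one of the two random ones gives
\[
1-h(t)=p(t)^2+2\int_{t-\pi}^{t}p(s)f(s)\dd s.
\]
The functions $p$, $b$ and $h$ are locally absolutely continuous, $p'=\check f-f$, and $p(t-\pi)=1-p(t)$. Therefore, almost everywhere,
\begin{equation}\label{eq:ode}
b'=2(\check f-f),\qquad h'=-2b\check f,\qquad\left(h+\tfrac12b^2\right)'=-2bf.
\end{equation}
The middle identity is the one used by \citet{NWJ2026}. The last one will carry information across the gaps of the support.

\emph{Step 2: From a maximum of $b$ to a minimum.} Let $x$ be degenerate and not a center of symmetry. Then $b\not\equiv0$ by~\eqref{eq:ode}, so $M=\max b=-\min b>0$. By~\eqref{eq:criterion}, $h$ is constant on the closed periodic set $K=\supp\mu\subset\R$. We claim:
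\begin{equation}\label{eq:claim}
\mbox{if $b(t)=M$, then there is $s<t$ with $b(s)=-M$ and $\mu((s,t))=0$.}
\end{equation}

Let $(\alpha,\beta)$ be the component of $\{b>0\}$ that contains $t$. It is bounded, since $b(t\pm\pi)=-M$, and $b(\alpha)=b(\beta)=0$. The function $b$ is non-decreasing on every $\mu$-null interval, but it is positive just to the left of $\beta$. Hence $\beta\in K$.

Put $r=\min(K\cap[\alpha,\beta])$. Then $f=0$ almost everywhere on $(\alpha,r)$. Since $h(r)=h(\beta)$ and $b>0$ on $(r,\beta)$, the middle identity in~\eqref{eq:ode} forces $\check f=0$ almost everywhere on $(r,\beta)$. So $b$ is non-decreasing on $[\alpha,r]$ and non-increasing on $[r,\beta]$. This gives $b(r)=M$. In particular $r>\alpha$, so $\alpha\notin K$. If $t>r$, then $b$ is constant on $[r,t]$, and so $\mu((r,t))=0$.

Now put $s=\max(K\cap(-\infty,\alpha])<\alpha$. Then $\mu((s,r))=0$, and hence $\mu((s,t))=0$. By the last identity in~\eqref{eq:ode}, $h+b^2/2$ is constant on $[s,r]$. Both endpoints lie in $K$, so $h(s)=h(r)$ and $|b(s)|=M$. Finally, $b(s)\le b(\alpha)=0$, because $b$ is non-decreasing on $[s,\alpha]$. This proves~\eqref{eq:claim}.

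\emph{Step 3: Closing up.} Applying~\eqref{eq:claim} at $t+\pi$ shows that if $b(t)=-M$, then there is $s<t$ with $b(s)=M$ and $\cm((s,t))=0$. Start from a point $t_0$ with $b(t_0)=M$, and use the two statements in turn. We obtain $t_0>t_1>\dots$ with $b(t_j)=(-1)^jM$. By the first identity in~\eqref{eq:ode}, the intervals $J_j=(t_{j+1},t_j)$ satisfy
\[
\big(\mu(J_j),\cm(J_j)\big)=
\begin{cases}(0,M)&\mbox{for even }j,\\(M,0)&\mbox{for odd }j.\end{cases}
\]
Each $J_j$ has mass $M$ under the locally finite measure $\rho=\mu+\cm$, so $t_j\to-\infty$. Within the closure of each $J_j$, the absolute increment of $b$ over any subinterval is twice its $\rho$-mass.

The point $t_0-\pi$ lies in the closure of some $J_j$. Let $t_k$ be the endpoint of that interval with odd index. Since $b(t_0-\pi)=-M=b(t_k)$, the interval between $t_0-\pi$ and $t_k$ is $\rho$-null. We may thus replace $t_k$ by $t_0-\pi$, and then
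\[
kM=\rho((t_0-\pi,t_0))=1.
\]
The arcs $J_0,\dots,J_{k-1}$ fill a semicircle and have $\mu$-masses $0,1/k,0,\dots,0$. Their antipodal arcs have $\mu$-masses $1/k,0,1/k,\dots,1/k$. So $P$ is $k$-alternating around $x$, which proves the necessity in~(i).

\emph{Step 4: Alternating distributions are degenerate.} Let $k=2\ell+1$, and number the open sectors $S_0,\dots,S_{2k-1}$ cyclically so that the even ones are occupied. The sector opposite $S_i$ is $S_{i+k}$. Take $y\in S_{2i}$ and $z\in S_{2i+2r}$ with $0\le r\le\ell$. The arc $-\pos(y,z)$ begins in the empty sector $S_{2i+k}$ and ends in the empty sector $S_{2i+2r+k}$. It contains exactly $r$ occupied sectors. Hence
\[
h_2(y,z)=\mu(-\pos(y,z))=r/k,
\]
where $r$ is the cyclic distance in $\mathbb Z_k$ between the two occupied sectors. Averaging over $z$ gives, for $\mu$-almost all $y$,
\[
h(y)=\frac{2}{k^2}\sum_{r=1}^{\ell}r=\frac{k^2-1}{4k^2}.
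\]
So $x$ is degenerate and has the stated depth.

\emph{Step 5: The limit law.} Let $k\geq3$. By Step~4, the operator with kernel $h_2-SD(x;P)$ reduces to a circulant matrix on $\mathbb Z_k$. It annihilates constants, and its other eigenvalues are
\[
\lambda_j=k^{-2}\sum_{r=-\ell}^{\ell}|r|\cos(2\pi jr/k),\qquad j=\pm1,\pm3,\dots,\pm(k-2).
\]
These values of $j$ represent all non-zero residues modulo $k$. The second difference of $r\mapsto|r|$ on $\mathbb Z_k$ equals $2$ at $0$, equals $-1$ at $\pm\ell$, and vanishes elsewhere. Taking Fourier transforms, we get for odd $j$
\[
-4\sin^2(\pi j/k)\,k^2\lambda_j=2-2\cos(2\pi j\ell/k)=4\cos^2(\pi j/(2k)).
\]
Thus $\lambda_j=\lambda_{-j}=-1/\big(4k^2\sin^2(\pi j/(2k))\big)$, and~\eqref{eq:limit} gives~(ii). \qed

\subsection*{Proof of Theorem~\ref{thm:examples}}

(i) The set of $(d+1)$-tuples whose convex hull contains the origin is closed. By Fatou's lemma, $h_2$ is upper semicontinuous on $\Sph\times\Sph$. Also $h_2(y,y)=0$, since $y,U_1,\dots,U_{d-1}$ are almost surely linearly independent. Take $y\in\supp\mu$. It has a neighborhood $N$ such that $h_2<SD(x;P)/2$ on $N\times N$, and $\mu(N)>0$. The mean of $h_2$ is $SD(x;P)$, so $\zeta_2>0$.

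(ii) By the Vandermonde determinant, any $d$ of the vectors $v_j$ are linearly independent. So there is $\delta>0$ such that the convex hull of any $d$ or fewer of them has distance at least $\delta$ from the origin. Choose $\varepsilon<\delta/2$ so that the balls $B(v_j,\varepsilon)$ are disjoint.

Let $x\in B(0,\varepsilon)$ and $y_i\in B(v_{j_i},\varepsilon)$ for $i=0,\dots,d$. Move each $y_i-x$ linearly to $v_{j_i}$. During this motion the origin is never in the convex hull of $d$ of the moving points. By Carath\'eodory's theorem, whenever it is in the convex hull of all of them, it is in the interior. The set of times at which this happens is therefore both open and closed. Thus $x\in\Simplex{y_0,\dots,y_d}$ if and only if $0\in\Simplex{v_{j_0},\dots,v_{j_d}}$. This requires distinct indices.

For $j_0<\dots<j_d$, the linear dependence among these vectors is unique up to a factor and reads
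\[
\sum_{i=0}^d\frac{(-1)^{j_i}}{\prod_{l\ne i}(j_i-j_l)}\,v_{j_i}=0.
\]
The $i$-th coefficient has sign $(-1)^{j_i+d-i}$. So the origin is in the convex hull if and only if all gaps $j_{i+1}-j_i$ are odd. As $k-d$ is odd, the closing gap $k+j_0-j_d$ is then odd too. The admissible index sets are therefore the $(d+1)$-subsets of $\mathbb Z_k$ whose cyclic gaps are all odd.

The admissible sets that contain a given index correspond to the compositions of $k$ into $d+1$ odd parts. There are $\binom{(k+d-1)/2}{d}$ of these, whatever the index. Hence, $P$-almost everywhere,
\[
h_1=\frac{d!}{k^d}\binom{(k+d-1)/2}{d}=2^{-d}\prod_{i=0}^{d-1}\left(1+\frac{d-1-2i}{k}\right).
\]
So $x$ is degenerate, with this depth. Pairing the factors $i$ and $d-1-i$ shows that the product lies in $(0,1)$. Since a center of symmetry has depth $2^{-d}$, the point $x$ is not one. \qed

\subsection*{Proof of Theorem~\ref{thm:unique}}

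Let $\Sigma=\Simplex{X_1,\dots,X_d}$, a random simplex of dimension $d-1$. For $v\in\Sph$ and $t>0$, put
\[
D^x(v)=h^x(v)-h^x(-v),\qquad G^x(v,t)=\PP\left(x+sv\in\Sigma\mbox{ for some }s\in(0,t)\right).
\]

\begin{lemma}\label{lem:line}
For all $x$, $v$ and $t>0$,
\begin{align}
h^x(v)+h^x(-v)&=\PP\left(\Sigma\mbox{ meets the line }x+\R v\right),\label{eq:sum}\\
D^{x+tv}(v)&=D^x(v)+2G^x(v,t).\label{eq:difference}
\end{align}
If $x$ is an inner point, then $\inf_vG^x(v,t)>0$ for each $t>0$.
\end{lemma}

\begin{proof}
A given point almost surely lies outside the affine hull of $\Sigma$. So $\Sigma$ almost surely meets the line $x+\R v$ in at most one point, and that point is neither $x$ nor $x+tv$. By~\eqref{eq:h}, $h^x(v)$ is the probability that $\Sigma$ meets the ray $\{x-sv\colon s>0\}$. This gives~\eqref{eq:sum}. It also shows that moving from $x$ to $x+tv$ increases $h(v)$ by $G^x(v,t)$ and decreases $h(-v)$ by the same amount, which is~\eqref{eq:difference}.

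Now let $x$ be inner. Fix $v_0\in\Sph$, and choose a basis $w_1,\dots,w_d$ of $\R^d$ with sum $v_0$. There are open cones $V_i\ni w_i$ and a neighborhood $N$ of $v_0$ in $\Sph$ such that any $z_i\in V_i$, $i=1,\dots,d$, form a basis with $N\subset\pos(z_1,\dots,z_d)$. With positive probability, $X_i\in(x+V_i)\cap B(x,t)$ for all $i$. On this event $\Sigma\subset B(x,t)$, and $\Sigma$ meets the ray $\{x+sv\colon s>0\}$ for every $v\in N$. So $G^x(\cdot,t)$ is bounded away from zero on $N$. Finitely many such neighborhoods cover $\Sph$.
\end{proof}

If $x$ is inner, then $\supp\mu_x=\Sph$. By~\eqref{eq:criterion}, a degenerate inner point therefore has $h^x\equiv SD(x;P)$ and $D^x\equiv0$. For such a point, Lemma~\ref{lem:line} gives
\begin{equation}\label{eq:positive}
D^{x+tv}(v)>0\qquad\mbox{for all $v\in\Sph$ and $t>0$.}
\end{equation}
So no other inner point is degenerate. This proves~(i).

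For~(ii), let $x$ be a degenerate inner point. If $c$ is a center of symmetry, then $D^c\equiv0$, and~\eqref{eq:positive} forces $c=x$.

Suppose instead that $P$ has an axis of symmetry. Degeneracy, inner points and centers of symmetry are preserved by affine bijections. We may thus assume that $X_i=(T_i,Z_i)$ and that $P$ is invariant under $(t,z)\mapsto(t,-z)$. The image of $x$ under this map is again a degenerate inner point. By~(i), $x$ lies on the axis $\R\times\{0\}$. Let $v$ be the direction of the axis. By~\eqref{eq:sum},
\[
2\,SD(x;P)=h^x(v)+h^x(-v)=\PP\left(0\in\Simplex{Z_1,\dots,Z_d}\right)=2^{-(d-1)}.
\]
The last equality is the sign-flipping argument after~\eqref{eq:criterion}, applied to the symmetric vectors $Z_i$ in $\R^{d-1}$. Hence $SD(x;P)=2^{-d}$, and $x$ is a center of symmetry by~\eqref{eq:WW}. \qed

\subsection*{Proof of Proposition~\ref{prop:deficit}}

Fix $y\in\Sph$ and an infinite independent sequence $U_1,U_2,\dots$ with law $\mu$. We work on the almost sure event that any $d$ of $y,U_1,U_2,\dots$ are linearly independent. Put $K_n=\pos(U_1,\dots,U_n)$.

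Every open hemisphere has positive $\mu$-mass, so $\pos(\supp\mu)=\R^d$. Hence finitely many points of $\supp\mu$ positively span $\R^d$, and so do all small perturbations of them. It follows that $N=\min\{n\colon y\in K_n\}$ is almost surely finite. Clearly $N\geq d$.

For $n\geq d$ and $I\subset\{1,\dots,n-1\}$ with $|I|=d-1$, let $A_{n,I}$ be the event that both of the following hold:
\begin{itemize}
\item $y\in\pos\left(\{U_i\colon i\in I\}\cup\{U_n\}\right)$;
\item the hyperplane spanned by $\{U_i\colon i\in I\}$ strictly separates $U_n$ from all $U_j$ with $j<n$, $j\notin I$.
\end{itemize}
We claim that exactly one of these events occurs.

On $A_{n,I}$, the coefficients of $y$ in the first condition are all positive. So $y$ lies strictly on the side of $U_n$, while $K_{n-1}$ lies in the opposite closed halfspace. This forces $n=N$. If $N=d$, there is only one choice of $I$, and $A_{d,I}$ occurs.

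Let $N>d$. Then $K_{N-1}$ is a full-dimensional polyhedral cone that does not contain $y$, and each of its facets is generated by exactly $d-1$ of the $U_j$. Since $y\in K_N$, the half-line $y-sU_N$, $s\geq0$, meets $K_{N-1}$. Let $z=y-s_0U_N$ be its first point in $K_{N-1}$. Some facet inequality $\langle w,\cdot\rangle\le0$ is violated for $s<s_0$ and is tight at $z$. Then $\langle w,U_N\rangle>0$, and $A_{N,I}$ occurs for the index set $I$ of that facet.

Conversely, on $A_{N,I}$ the cone $\pos\{U_i\colon i\in I\}$ is a facet of $K_{N-1}$. The half-line crosses the hyperplane of this facet from outside, at a relative interior point of the facet. That point must be $z$. Distinct facets have disjoint relative interiors, so $I$ is unique. This proves the claim.

Put $q=(1+\Phi)/2>0$. It is the $\mu$-mass of the open halfspace that is bounded by the span of $U_1,\dots,U_{d-1}$ and contains $U_d$. By independence,
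\[
\PP(A_{n,I})=\E\left[\I{y\in K_d}(1-q)^{n-d}\right].
\]
Summing over $n$ and $I$ gives
\[
1=\E\left[\I{y\in K_d}\sum_{n\geq d}\binom{n-1}{d-1}(1-q)^{n-d}\right]=\E\left[\I{y\in K_d}q^{-d}\right].
\]
Now take $y=-U_0$ and average over $U_0$. We get $\E[\I{\mathcal C}(1+\Phi)^{-d}]=2^{-d}$.

On $\mathcal C$, the vectors $U_0$ and $U_d$ lie on opposite sides of the span of $U_1,\dots,U_{d-1}$. Exchanging them preserves $\mathcal C$ and changes the sign of $\Phi$. Hence also $\E[\I{\mathcal C}(1-\Phi)^{-d}]=2^{-d}$. Average the two identities and subtract $\PP(\mathcal C)$. \qed

\subsection*{Proof of Theorem~\ref{thm:gap}}

Suppose that $x$ is not a center of symmetry. Then $\Delta=2^{-d}-SD(x;P)>0$ by~\eqref{eq:WW}. Put $\bmu=(\mu+\cm)/2$ and write $\mu=(1+m)\bmu$, where $m$ is an odd function with $|m|\le1$. We shall construct $\sigma\in L^1(\mu)$ that is correlated with $h$.

\emph{Step 1: Choice of $\sigma$.} We take
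\[
\sigma=\frac{m+\eta}{1+m}
\]
for an even function $\eta\geq0$, and put $a=\int\eta\dd\bmu$.

\emph{Case A: $\tau<2/(d+3)$.} Take $\eta=|m|$. Then $a=\tau$ and $0\le\sigma\le1$ $\mu$-almost everywhere.

\emph{Case B: $\kappa<2/(d+3)$.} Here $\mu\ll\cm$, and by reflection $\cm\ll\mu$. So $|m|<1$ $\bmu$-almost everywhere. Put $\theta=\artanh m$ and $\eta=2m\theta$. Since $\KL(\mu\,\|\,\cm)=\KL(\cm\,\|\,\mu)$, averaging the two divergences gives $\kappa=\int2m\theta\dd\bmu=a$. In particular, $\theta$ is integrable. We have
\begin{equation}\label{eq:sigma}
\sigma\geq\theta\qquad\mbox{and}\qquad\sigma\geq-1.
\end{equation}
The first inequality is equivalent to $m\geq(1-m)\theta$. This follows from $\theta\le m/(1-m^2)$ if $m\geq0$, and from $|\theta|\geq|m|$ if $m<0$. For the second one, note that $m+\eta\geq m+2m^2\geq0$ if $m\le-1/2$, while $\sigma\geq m/(1+m)\geq-1$ otherwise.

In both cases $\sigma\mu=(m+\eta)\bmu$, so $\int\sigma\dd\mu=a<2/(d+3)$. Also, $\sup|\phi|\le\tau=\int|m|\dd\bmu<1$.

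\emph{Step 2: A sign.} We show that
\begin{equation}\label{eq:sign}
\E\left[\I{\mathcal C}\Psi(\Phi)\sum_{i=0}^d\sigma(U_i)\right]\geq0.
\end{equation}
The function $\Psi(s)=\sum_{j\geq1}\binom{d+2j-1}{2j}s^{2j}$ is even and non-negative. In Case~A, \eqref{eq:sign} is immediate.

In Case~B, put $\Theta=\sum_{i=0}^d\theta(u_i)$, and regard $\I{\mathcal C}$ and $\Phi$ as functions of $(u_0,\dots,u_d)$. We have $1+m=\sqrt{1-m^2}\,e^{\theta}$. By~\eqref{eq:sigma}, the left-hand side of~\eqref{eq:sign} is at least
\[
\int\I{\mathcal C}\Psi(\Phi)\,\Theta e^{\Theta}\prod_{i=0}^d\sqrt{1-m(u_i)^2}\dd\bmu^{\otimes(d+1)}.
\]
Replacing all $u_i$ by $-u_i$ changes the sign of $\Theta$. It preserves the measure and all the other factors. So $\Theta e^\Theta$ may be replaced by $\Theta\sinh\Theta\geq0$ in this integral, and~\eqref{eq:sign} follows.

\emph{Step 3: Differentiating the deficit.} For $t\in[0,1]$, define the probability measure
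\[
\mu_t=\frac{1+t\sigma}{1+ta}\,\mu=\frac{\mu+t(m+\eta)\bmu}{1+ta}.
\]
The measures $\bmu$ and $\eta\bmu$ are symmetric. So the function $\phi$ that belongs to $\mu_t$ is $c_t\phi$, where $c_t=(1+t)/(1+ta)$. For small $t$ it is bounded away from $\pm1$. We apply Proposition~\ref{prop:deficit} to $\mu_t$, and write the result as an expectation under $\mu$:
\[
2^{-d}=(1+ta)^{-(d+1)}\E\left[\I{\mathcal C}\big(1+\Psi(c_t\Phi)\big)\prod_{i=0}^d\big(1+t\sigma(U_i)\big)\right].
\]
Take the right derivative at $t=0$. This is allowed because $\Psi$ and $\Psi'$ are bounded on the relevant range, and $\prod_i(1+|\sigma(U_i)|)$ is integrable. Using $\E[\I{\mathcal C}\mid U_0]=h(U_0)$ and $\E[\I{\mathcal C}\Psi(\Phi)]=\Delta$, we obtain
\begin{align*}
0={}&(d+1)\Cov\big(h(U_0),\sigma(U_0)\big)-(d+1)a\Delta\\
&+(1-a)\E\big[\I{\mathcal C}\Phi\Psi'(\Phi)\big]+\E\left[\I{\mathcal C}\Psi(\Phi)\sum_{i=0}^d\sigma(U_i)\right].
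\end{align*}
The power series of $\Psi$ shows that $s\Psi'(s)\geq2\Psi(s)$. Together with~\eqref{eq:sign}, this yields
\[
-(d+1)\Cov\big(h(U_0),\sigma(U_0)\big)\geq\big(2-(d+3)a\big)\Delta>0.
\]
Thus $h(U_0)$ is not almost surely constant, and $x$ is not degenerate.

In Case~A we have $\Var\sigma(U_0)\le\E\sigma(U_0)=\tau$. The Cauchy--Schwarz inequality then gives the stated bound on $\zeta_1$. \qed

\subsection*{Proof of Corollary~\ref{cor:stable}}

Let $P_0$ be angularly symmetric around its inner point $c$. A subscript $0$ marks quantities computed for $P_0$. Translation is continuous in $L^1$. So there is $r>0$ such that every translate of $P_0$ by a vector shorter than $r$ has total variation distance less than $1/(2(d+3))$ from $P_0$. By Lemma~\ref{lem:line}, $\omega=\inf_vG_0^c(v,r)>0$. Put
\[
\varepsilon=\min\left\{\frac{\omega}{d},\ \frac{1}{2(d+3)}\right\}.
\]

Let $\TV(P,P_0)<\varepsilon$, and let $x=c+tv$, with $t\geq0$ and $v\in\Sph$, be a degenerate inner point of $P$. Then $D^x(v)=0$. Each of $h^x(v)$ and $h^x(-v)$ is the probability of an event that depends on $d$ observations, so $|D_0^x(v)|<2d\varepsilon\le2\omega$. If $t\geq r$, then~\eqref{eq:difference} and $D_0^c\equiv0$ would give $D_0^x(v)=2G_0^c(v,t)\geq2\omega$. Hence $t<r$.

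The translate of $P_0$ by $x-c$ is angularly symmetric around $x$, and its total variation distance from $P$ is less than $1/(d+3)$. Therefore $\TV(\mu_x,\cm_x)<2/(d+3)$. By Theorem~\ref{thm:gap}, $x$ is a center of symmetry of $P$. The converse was shown after~\eqref{eq:criterion}. \qed

\end{document}
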